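# Estimating the Long-Run Dependence of Gaussian Noise under Frequent Mean Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shifts and serial dependence both produce slow fluctuations, and existing estimators of long-run dependence need the shifts to be rare or far apart. We show that neither is needed when the noise is Gaussian. The mean is a step function whose segments have length at least $L\ge3$, with shifts of arbitrary number and size. The noise spectrum is of order $|\lambda|^{-2d}g(\lambda)$, where $g$ is bounded above and below and has smoothness $\beta\ge1$ at the origin. For fixed $L$ and $0\le d<1$, the minimax rate for the memory parameter $d$ and for $g(0)$ is $n^{-\beta/(4\beta+6-4d)}$, up to logarithms. When $d=0$, $g(0)$ is the long-run variance. For $d<1/2$ we find the rate for every $L\le n^{1/(2\beta+1)}$, with a transition at $L=n^{1/(4\beta+1)}$. In these ranges of $d$, mean shifts can imitate Gaussian dependence beyond the time scale $L(n/L)^{1/(6-4d)}$. We prove that this horizon is attained, up to logarithms, when the jumps are small.

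## 1 Introduction

The long-run variance and the memory parameter describe how dependence accumulates in a time series, and they calibrate most inference about its mean. With a constant mean and a spectrum of smoothness $\beta$, the benchmark rate is $n^{-\beta/(2\beta+1)}$ (Giraitis et al., 1997; Andrews and Guggenberger, 2003). Mean shifts can be mistaken for a unit root (Perron, 1989) or for long memory (Diebold and Inoue, 2001). The remedies of Berkes et al. (2006) and McCloskey and Perron (2013) are designed for occasional shifts. Difference-based estimators of the long-run variance (Wu and Zhao, 2007; Chan, 2022) tolerate more general means. The theory of Chan (2022) allows a diverging number of shifts, but its segments must be at least of the order of a diverging bandwidth.

Less is known when the segments stay short, as they do in nanopore sequencing. Tecuapetla-Gómez and Munk (2017) estimate autocovariances of $m$-dependent noise, and Hao et al. (2023) estimate the variance of independent noise. The closest work is Liu et al. (2025), who characterize the Toeplitz quadratic forms that are immune to shifts at least $L$ apart and build a portmanteau test from them. These forms see nothing beyond lag $L$. Their paper argues that consistent estimation of autocovariances calls for either a further restriction on the dependence or $L\to\infty$. This leaves a basic question: how much can be learned about dependence on time scales longer than the segments?

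For Gaussian noise, we show that one can see polynomially far beyond the segment length. Suppose that the memory parameter satisfies $0\le d<1/2$ and that $\beta\ge1$. With jumps of arbitrary size, the minimax rates for $d$ and for the long-run scale $g(0)$ are as follows, up to logarithms.

| Minimal segment length | Minimax rate |
|---|---|
| $L=2$ | no uniformly consistent estimator |
| $3\le L\le n^{1/(4\beta+1)}$ | $(nL^{5-4d})^{-\beta/(4\beta+6-4d)}$ |
| $n^{1/(4\beta+1)}\le L\le n^{1/(2\beta+1)}$ | $L^{-\beta}$ |

The last row ends at the constant-mean benchmark. For fixed $L\ge3$, the second row holds for all $0\le d<1$, and its upper bound also covers the unit root $d=1$. For example, when $\beta=2$ the long-run variance can be estimated at essentially the rate $n^{-1/7}$, and no faster, if the mean may jump at every third observation.

The upper bounds embed the quadratic forms of Liu et al. (2025) in a family of nonlinear estimating equations. If two covariances both solve these equations, the characteristic function of the data obeys a differential equation that forces them to agree. The lower bounds come from a Gaussian process that is sampled and held at renewal times. Section 2 introduces the model and the equations, and Section 3 gives the estimators and the theory.

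Several ingredients are classical. The equations use Gaussian integration by parts (Stein, 1981) in the manner of corrected scores (Nakamura, 1990). Identifying unknown Gaussian noise from the non-normality of a signal goes back to Reiersøl (1950) and is used in source separation (Arora et al., 2012; Belkin et al., 2013). Gassiat et al. (2022) use identities for characteristic functions to deconvolve unknown noise. We also use the second-moment method for mixtures (Ingster and Suslina, 2003), the spectral perturbation of Giraitis et al. (1997), and bias reduction in the style of Andrews and Guggenberger (2003).

In summary, we obtain minimax rates, up to logarithms, for the memory parameter, the long-run variance and the autocovariances of Gaussian noise under a positive density of arbitrary shifts. We also locate the time scale at which shifts and dependence become indistinguishable. One case is incomplete: attaining this horizon, and the rates for $\beta<1$, is proved only for small jumps. The estimator is a theoretical construction, and we make no claim about its computational cost or finite-sample performance.

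## 2 Separating long-run dependence from mean shifts

### 2.1 Model and conditions

We observe
$$X_i=\theta_i+\varepsilon_i,\qquad 1\le i\le n .$$
Let $\Theta_L$ be the set of piecewise constant vectors whose segments all have length at least $L$. A dot denotes increments, so that $\dot X_i=X_{i+1}-X_i$. Put $\omega(\lambda)=|2\sin(\lambda/2)|$, and fix $\beta>0$ and $C_0\ge4$.

**Condition 1.** $\theta\in\Theta_L$, where $3\le L\le n/10$.

**Condition 2.** The sequence $\dot\varepsilon$ is centered, stationary and Gaussian, with
$$\operatorname{Cov}(\dot\varepsilon_0,\dot\varepsilon_h)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ih\lambda}\,\omega^2f\,d\lambda,\qquad f=\omega^{-2d}g .$$
Here $0\le d\le1$, $g$ is even, and $C_0^{-1}\le g\le C_0$.

**Condition 3.** There is an even polynomial $P$ of degree less than $\beta$, with coefficients bounded by $C_0$, such that $|g(\lambda)-P(\lambda)|\le C_0|\lambda|^\beta$.

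When $d<1/2$, we take $\varepsilon$ to be centered and stationary with spectral density $f/(2\pi)$, and write $\gamma_h$ for its autocovariances. When $d=0$, $g(0)$ is the long-run variance. Condition 3 requires no smoothness away from the origin. The next condition is used only where it is named.

**Condition 4.** $\max_i|\dot\theta_i|\le L^{d-1/2}\log n$.

Throughout, $n$ is large and $\Lambda=\log n$. Constants $c,C$ may depend on $\beta$ and $C_0$. We write $A\lesssim B$ for $A\le\Lambda^CB$, whereas $\asymp$ and $O(\cdot)$ hide only constants. An event holds *with high probability* if it fails with probability $O(n^{-A})$ for every $A$, uniformly over the model.

Our lower bounds concern the following range:
$$0\le d<\tfrac12,\qquad\text{or}\qquad L\text{ is fixed and }0\le d<1. \tag{R}$$
Their constants may also depend on $d$, and on $L$ in the second case.

### 2.2 Shift-immune estimating equations

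Let $Y=D+\eta$ be a random vector, where $D$ is deterministic and $\eta$ is centered Gaussian with covariance $R=(r(j-k))$. For a smooth function $F$, define
$$\mathcal A_jF(y)=y_jF(y)-\sum_l r(j-l)\,\partial_lF(y).$$

**Proposition 1.** *If $D_jD_k=0$, and $F$ and its derivatives have polynomial growth, then $\mathrm E\,\mathcal A_j\mathcal A_kF(Y)=0$.*

For $Y=\dot X$, the proposition applies whenever $0<|j-k|<L$. The choice $F=1$ gives $\mathrm E\,Y_jY_k=r(j-k)$, the identity behind the quadratic forms of Liu et al. (2025). Other choices of $F$ involve $r$ at all lags.

The following calculation motivates the estimator. Let $\Phi$ be the characteristic function of $Y$. With $F=e^{\mathrm it^\top y}$, the equations read
$$\{\partial_j+(Rt)_j\}\{\partial_k+(Rt)_k\}\Phi(t)=0 .$$
Suppose that $R'$ satisfies them too. Put $\bar R=(R+R')/2$, $P=(R-R')t$ and $Z_j=\{\partial_j+(\bar Rt)_j\}\Phi$. Subtraction gives $P_kZ_j+P_jZ_k=0$.

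Three indices that are pairwise less than $L$ apart give three such equations. They force $Z_j=0$ wherever the three entries of $P$ are nonzero. This suggests $\Phi(t)=e^{-t^\top\bar Rt/2}$. However, $|\Phi(t)|$ is at most both $e^{-t^\top Rt/2}$ and $e^{-t^\top R't/2}$, so $R=R'$. Proposition 2 below is a rigorous and quantitative version of this argument.

## 3 Shift-immune estimation of long-run dependence

### 3.1 Construction of the estimator

We first treat a normalized problem. Fix an integer $a\ge1$. For some $N\le n$, suppose that
$$Y_i=D_i+\eta_i\quad(1\le i\le N),\qquad D_iD_{i+a}=D_iD_{i+2a}=0. \tag{1}$$
Here $\eta$ is centered, stationary and Gaussian, with autocovariance $r$ and covariance operator $R$ on $\ell^2(\mathbb Z)$. Let $b$ be a filter supported on $\{0,\dots,m-1\}$ with Euclidean norm $\|b\|\ge c$. Assume that
$$0\preceq R\preceq I,\qquad b^\top Rb\le1. \tag{2}$$
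The target is $b^\top Rb$. Put
$$\rho=\sqrt m\,\|b\|N^{-1/4},\qquad \ell=m\lceil\Lambda^2\rceil,\qquad \epsilon=\Lambda^{C_1}N^{-1/2},$$
where $C_1$ is a large constant. If $\rho>1$ or $\ell>N/20$, then $1\lesssim\rho$ and we use the estimate $0$. Otherwise we proceed as follows.

*Windows and weights.* For a function $F$ of $y=(y_j)_{|j|\le\ell}$, let $\mathbb PF$ be the average of $F((Y_{i+j})_{|j|\le\ell})$ over $N/3\le i\le2N/3$. Fix a smooth even $u_0\ge0$ that vanishes on $[-1,1]$ and equals $e^{|y|}$ for $|y|\ge2$. Define
$$u(y)=n^{-10}u_0(y/\Lambda^2),\qquad B=\sum_{|j|\le\ell}u(y_j),\qquad \Xi=e^{-B},\qquad F_t=\Xi\,e^{\mathrm it^\top y}.$$
The weight $\Xi$ suppresses windows that contain a very large jump.

*Frequencies.* Let $\phi_x\propto e^{-|x|/m}$ with $\sum_{x\in\mathbb Z}\phi_x^2=1$. Let $\xi_x$ be independent standard normal variables, independent of the data. Put $t^\infty_j=\sum_x\phi_x\xi_xb_{j-x}$, and let $t$ be the restriction of $t^\infty$ to $|j|\le\ell$.

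*Large jumps.* A very large $Y_i$ reveals that $Y_{i\pm a}$ are pure noise. To use this, put $\chi=u/(1+u)$, $\psi(y)=\arctan(y/\Lambda)$ and $J=\sum_i\chi(Y_i)$. For a candidate autocovariance $r'$, define
$$T_h(r')=\sum_i\sum_{e=\pm a}\Big[\{Y_{i+e}\chi(Y_i)-r'(a)\chi'(Y_i)\}\psi(Y_{i+e+h})-r'(h)\chi(Y_i)\psi'(Y_{i+e+h})\Big].$$
Both sums over $i$ run over $N/4\le i\le3N/4$.

Let $R'$ and $\mathcal A'_j$ be the operators built from $r'$. Call $r'$ *feasible* if it satisfies (2) and the following two requirements.

**(F1)** With probability at least $1-1/\Lambda$ over $t$, the data being fixed,
$$|\mathbb Pe^{\mathrm it^\top y}|\le e^{-t^\top R't/2}+\epsilon\|t\|_1,$$
and, for all $j,k\in[-\ell,\ell]$ with $|j-k|\in\{a,2a\}$,
$$|\mathbb P\mathcal A'_j\mathcal A'_k\Xi|+\int_{n^{-5}}^1|\mathbb P\mathcal A'_j\mathcal A'_kF_{st}|\,\frac{ds}s\le\epsilon .$$

**(F2)** $\max_{|h|\le2\ell}|T_h(r')|\le\epsilon\sqrt{N(J+1)}$.

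The estimator $\hat Q$ is the supremum of $b^\top R'b$ over feasible $r'$, or $0$ if there is none.

**Proposition 2.** *Under (1) and (2), with high probability,*
$$|\hat Q-b^\top Rb|\lesssim\rho+(m\rho^4)^{1/3}.$$
*If $\max_i|D_i|\le\Lambda^2/2$, the second term can be deleted.*

### 3.2 Choice of filters

Let $K=\lceil\beta\rceil+3$, and let $\Pi_M$ be the coefficient sequence of $(1+z+\dots+z^{M-1})^K$. We measure the dependence at time scale $M$ by
$$V_M=\frac{\operatorname{Var}\big(\sum_j\Pi_{M,j}\dot\varepsilon_j\big)}{\|\Pi_M\|^2}=\frac{\int w_M^{2K}\omega^2f}{\int w_M^{2K}},\qquad w_M(\lambda)=\frac{\sin(M\lambda/2)}{M\sin(\lambda/2)} .$$
Thus $V_M$ is a weighted average of the spectrum of the increments over frequencies of order $1/M$.

**Proposition 3.** *Under Condition 2, $V_M\asymp M^{2d-2}$. Under Conditions 2 and 3,*
$$V_M=A(d)\,g(0)\,M^{2d-2}\Big\{1+\sum_{0<2i<\beta}c_iM^{-2i}+O(M^{-\beta})\Big\},$$
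*where $A$ is a known smooth positive function, and the $c_i$ are bounded and do not depend on $M$.*

### 3.3 How far can one see?

Define the *horizon* $H$ and the relative accuracy $\rho_M$ by
$$H=L\Big(\frac nL\Big)^{1/(6-4d)},\qquad \rho_M=\Big(\frac MH\Big)^{3/2-d}=\Big(\frac{M^{6-4d}}{nL^{5-4d}}\Big)^{1/4}.$$
For short memory, $H=n^{1/6}L^{5/6}$.

**Theorem 1.** *Let $d$ be known, and let $M\ge L$ be a power of two.*

*(i) Under Conditions 1 and 2, there is an estimator such that, with high probability,*
$$|\hat V_M/V_M-1|\lesssim\rho_M+(\rho_M^4M/L)^{1/3}.$$
*Under Condition 4, the second term can be deleted.*

*(ii) In the range (R), let $M\ge C_2L$ for a large constant $C_2$. Every estimator has relative error at least $c\min(1,\rho_M)$, with probability at least $1/3$, under some model satisfying Conditions 1, 2 and 4.*

Under Condition 4 and (R), the dependence is therefore recoverable up to the scale $H$ and not beyond it, apart from logarithms. Part (ii) rests on the following construction.

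**Proposition 4.** *Assume (R), fix $A_0\ge1$, and put $f_0=\omega^{-2d}$. There are constants $c_1,C_2$ with the following property. Let $M\ge C_2L$ and $0<\delta\le c_1\min(1,\rho_M)$. Let $\varsigma$ be an even function on the band $|\lambda|\le1/M$ with*
$$\delta\le\varsigma(\lambda)\le A_0\delta(M|\lambda|)^{d-1}.$$
*Then there is a spectrum $f_1$ such that $f_1=(1+\varsigma)f_0$ on the band and*
$$0\le f_1/f_0-1\le C\delta(L/M)^{3-2d}\le\delta$$
*off the band, for which the following two laws of $X$ are within total variation distance $1/4$:*

- *a random mean satisfying Conditions 1 and 4, plus independent Gaussian noise with spectrum $f_0$;*
- *a random constant mean, plus independent Gaussian noise with spectrum $f_1$.*

### 3.4 Minimax theory

Balancing $\rho_M$ against the bias $M^{-\beta}$, subject to $M\ge L$, gives the scale
$$M_*=M_*(d)=\max\Big\{L,\ (nL^{5-4d})^{1/(4\beta+6-4d)}\Big\}.$$
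The second term is the larger one exactly when $L\le n^{1/(4\beta+1)}$.

**Theorem 2.** *Assume Conditions 1–3, with $\beta\ge1$ and $L\le n^{1/(2\beta+1)}$. If $L>n^{1/(4\beta+1)}$, assume also $d\le1/2$. There are estimators $\hat d$ and $\hat g$, using only the data and $(L,\beta,C_0)$, such that with high probability*
$$|\hat d-d|+|\hat g-g(0)|\lesssim M_*^{-\beta}.$$
*The same holds for $0<\beta<1$ if Condition 4 is added.*

**Theorem 3.** *Let $\beta>0$, fix $d_0$ in the range (R), and put $\alpha_n=M_*(d_0)^{-\beta}$. Over models satisfying Conditions 1–4,*
$$\inf_{\hat d}\ \sup_{d_0\le d\le d_0+\alpha_n}\mathrm P(|\hat d-d|\ge c\alpha_n)\ge\frac13,\qquad \inf_{\hat g}\ \sup_{d=d_0}\mathrm P(|\hat g-g(0)|\ge c\alpha_n)\ge\frac13 .$$
*The suprema also run over $\theta$ and $g$.*

For fixed $L$, Theorem 2 gives uniformly consistent tests between any two fixed values of $d\in[0,1]$. In particular, short memory, long memory and a unit root can be told apart. The individual autocovariances can also be recovered.

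**Corollary 1.** *Assume Conditions 1–3 with $d=0$ and $\beta\ge1$, and fix $L$ and a lag $h$. Up to logarithms, the minimax rate in probability for $\gamma_h$ is $n^{-(\beta+1)/(4\beta+6)}$.*

**Remark 1.** The condition $L\ge3$ is necessary. Let $L=2$ and $n$ be even, and give consecutive pairs independent normal levels with variance tending to infinity. In the limit, only the increments within pairs are informative. Their law depends on $v=\omega^2f$ only through $v(\lambda)+v(\pi-\lambda)$. A change of $d$ or $g(0)$ made on a small neighborhood of $0$ can be offset near $\pi$ within Conditions 2 and 3.

**Remark 2.** Some distributional assumption is also necessary. The non-Gaussian process $\theta+\varepsilon$ built in Steps 1 and 2 of the proof of Proposition 4 has stationary increments and spectrum $f_1$. Those steps do not use $\delta\le c_1\rho_M$, so we may take $M\asymp L$ and $\delta\asymp L^{-\beta}$. If this process were admitted as noise, no estimator could beat the order $L^{-\beta}$. This agrees with the caution of Liu et al. (2025) about general stationary noise.

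## Appendix

Appendix A proves Propositions 1 and 2. Appendix B proves the remaining upper bounds, and Appendix C proves the lower bounds.

### Appendix A

**Proof of Proposition 1.** Gaussian integration by parts gives $\mathrm E\mathcal A_jF(Y)=D_j\mathrm EF(Y)$. Apply this twice. $\Box$

Let $z$ be standard normal in $\mathbb R^N$, and let $\nabla^*$ be the adjoint of the gradient under its law. Write $\|\cdot\|_{L^p}$ for the $L^p$ norm of the Hilbert–Schmidt norm. The next lemma is a form of Meyer's inequality (see Nualart, 2006). We prove it to track the dependence on $p$.

**Lemma 1.** *Let $k\in\{1,2\}$ and $p=\Lambda$. Let $w$ be a smooth field of $k$-tensors whose derivatives of orders $0,\dots,6$ are bounded by $n^C(1+\|z\|)$. Then*
$$\|\nabla^{*k}w\|_{L^p}\lesssim1+\sum_{i=0}^2\|\nabla^iw\|_{L^p}.$$

**Proof of Lemma 1.** Let $\mathcal L=\nabla^*\nabla$ and $O_s=e^{-s\mathcal L}$. Write $z=e^{-s}z'+\sqrt{1-e^{-2s}}\,\zeta$ with $z',\zeta$ independent and standard normal. For a field $v$ of $j$-tensors,
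$$O_s\nabla^{*j}v(z)=(e^{2s}-1)^{-j/2}\,\mathrm E[\langle H_j(\zeta),v(z')\rangle\mid z],$$
where $H_j$ is the Hermite tensor. Indeed, testing either side against $G(z)$ gives $e^{-js}\mathrm E\langle\nabla^jG(z),v(z')\rangle$. Hypercontractivity in $\zeta$ then gives
$$\|O_s\nabla^{*j}v\|_{L^p}\le C(p/s)^{j/2}\|v\|_{L^p}.$$

Put $G=\nabla^{*k}w$ and $W=\sum_{i\le2}\|\nabla^iw\|_{L^p}$. Since $\mathcal L\nabla^{*j}v=j\nabla^{*j}v+\nabla^{*(j+1)}\nabla v$, we have $\|O_s\mathcal L^iG\|_{L^p}\le C(p/s)^2W$ for $i\le2$ and $s\le1$. Taylor's formula
$$O_{s_0}G=O_1G+(1-s_0)O_1\mathcal LG+\int_{s_0}^1(s-s_0)O_s\mathcal L^2G\,ds$$
yields $\|O_{s_0}G\|_{L^p}\le Cp^2\{1+\log(1/s_0)\}W$. Finally, $\|G-O_{s_0}G\|_{L^p}\le s_0\|\mathcal LG\|_{L^p}\le s_0n^{C'}$. Take $s_0=n^{-C'}$. $\Box$

**Lemma 2.** *Let $R,R'$ satisfy (2). Put $\Delta=R-R'$, $\bar R=(R+R')/2$ and $\delta=|b^\top\Delta b|$, and suppose that $\delta\ge\rho$. Let $\ell_0=5m\Lambda$, $P=\Delta t$, and*
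$$c_j=\frac{|P_j|+|P_{j+a}|+|P_{j+2a}|}{|P_{j+a}P_{j+2a}|}.$$
*With probability at least $c>0$ over $t$, all of the following hold:*
$$t^\top\bar Rt\le C,\qquad |t^\top\Delta t|\ge\delta/4,\qquad \|t\|_1\lesssim\sqrt m\|b\|,$$
$$\sum_{|j|>\ell_0}|t_j|\le n^{-2},\qquad\sum_{|j|\le\ell_0}|t_j|c_j\lesssim m\|b\|^2/\delta .$$

**Proof of Lemma 2.** Note that $\rho\le\delta\le1$. We first work with $t^\infty$ in place of $t$.

The two quadratic forms have means $b^\top\bar Rb\le1$ and $\pm\delta$. Hypercontractivity and the Paley–Zygmund inequality show that $|t^\top\Delta t|\ge\delta/2$ with probability bounded below. Markov's inequality gives the first bound outside a set of arbitrarily small constant probability. Since $\operatorname{sd}(t_j)\le e\phi_j\|b\|$, it also gives the third and fourth bounds with probability $1-o(1)$.

Put $v=\Delta b$, so that $P_j=\sum_x\phi_x\xi_xv_{j-x}$. By Cauchy–Schwarz,
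$$\sigma_j^2:=\operatorname{Var}P_j\ge e^{-2}\phi_j^2\sum_{0\le h<m}v_h^2\ge e^{-2}\phi_j^2\delta^2/\|b\|^2. \tag{3}$$
In particular, $\sigma_j\ge n^{-6}$ for $|j|\le\ell_0+2a$. Moreover, $e^{-a}\le\phi_{x+a}/\phi_x\le e^a$. Hence shifting all indices by $a$ changes the standard deviation of any linear combination of the $P_j$ by a factor of at most $e^a$.

Fix $j$, and write $U=P_{j+a}$ and $V=P_{j+2a}$. Regress $U=\gamma V+\kappa\zeta$, where $\kappa\ge0$ and $\zeta$ is standard normal and independent of $V$. The shift property gives $|\gamma|\le e^a$ and $\operatorname{sd}(P_j-\gamma U)\le e^a\kappa$. With probability $1-o(1)$, simultaneously for $|j|\le\ell_0$,
$$|t_j|\le\Lambda\phi_j\|b\|,\quad|P_j-\gamma U|\le\Lambda\kappa,\quad|U|\ge n^{-2}\sigma_{j+a},\quad|V|\ge n^{-2}\sigma_{j+2a}.$$
On this event,
$$c_j\le\frac1{|U|}+\frac C{|V|}+\frac{\Lambda\kappa}{|U||V|}.$$

A normal variable $W$ with standard deviation $\sigma>0$ and any mean satisfies
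$$\mathrm E\big[|W|^{-1};\,|W|\ge n^{-2}\sigma\big]\le C\Lambda/\sigma.$$
For the last term, when $\kappa>0$, apply this first to $U$ given $V$, using $\sigma_{j+a}\ge\kappa$, and then to $V$. The expectation of $c_j$ on the event is thus $\lesssim1/\sigma_j$. Now (3) and Markov's inequality give the fifth bound with probability $1-o(1)$.

Finally, $\|t-t^\infty\|\le e^{-\Lambda^2/2}$ with probability $1-o(1)$. This is negligible compared with $\delta$ and with $|U|,|V|\ge n^{-8}$, so the conclusions pass to $t$. $\Box$

**Proof of Proposition 2.** For each fixed $k\ge1$,
$$|u^{(k)}|\le C\Lambda^{-2k}(u+n^{-10}),\qquad|\chi^{(k)}|\le C\Lambda^{-2k}(\chi+n^{-10}).$$
Writing $\|\cdot\|_1$ for the sum of absolute entries, we obtain
$$\|\nabla^k\Xi\|_1\le C\{\min(1,B)+n^{-9}\}e^{-B/2},\qquad|y_j|e^{-B/2}\le C\Lambda^3. \tag{4}$$
With high probability, $\max_i|\eta_i|\le\Lambda$.

*Step 1: the true $r$ is feasible with high probability.* Write $\eta_i=\langle h_i,z\rangle$. Since $R\preceq I$, any tensors $S_i$ satisfy
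$$\Big\|\sum_iS_i\otimes h_i\Big\|^2\le\sum_i\|S_i\|^2. \tag{5}$$
Fix $s\in[0,1]$ and $t$ with $t^\top Rt\le\Lambda^2$. This excludes a set of $t$ of probability $O(\Lambda^{-2})$. Let $F^i$ be $F_{st}$ evaluated on window $i$.

On that window, $\mathcal A_jF=D_{i+j}F+\nabla^*(Fh_{i+j})$. Since $D_{i+j}D_{i+k}=0$, the sum over windows of $\mathcal A_j\mathcal A_kF_{st}$ equals $\nabla^*v+\nabla^{*2}w$, where
$$v=\sum_iF^i(D_{i+j}h_{i+k}+D_{i+k}h_{i+j}),\qquad w=\sum_iF^i\,h_{i+j}\otimes h_{i+k}.$$
By (4), $F^i$ and its $z$-derivatives of fixed order are $\lesssim e^{-B/2}$. Also $|D_{i+j}|e^{-B/2}\le C\Lambda^3+|\eta_{i+j}|$. Hence (5) and Lemma 1 give
$$\|\mathbb P\mathcal A_j\mathcal A_kF_{st}\|_{L^p}\lesssim N^{-1/2}.$$
Minkowski's inequality gives the same bound for the integral in (F1). A variable exceeds $\Lambda$ times its $L^p$ norm with probability at most $\Lambda^{-\Lambda}$, which permits a union bound over $j,k$.

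Next, $\mathbb Pe^{\mathrm it^\top y}$ has a mean of modulus at most $e^{-t^\top Rt/2}$ and is $C\|t\|_1N^{-1/2}$-Lipschitz in $z$. Gaussian concentration gives the first inequality in (F1). Fubini's theorem and Markov's inequality now give (F1) with high probability.

For (F2), put $G_{ie}=\chi(Y_i)\psi(Y_{i+e+h})$. Then
$$T_h(r)=\sum_{i,e}D_{i+e}G_{ie}+\nabla^*\sum_{i,e}G_{ie}h_{i+e}.$$
The first sum vanishes when $\max|\eta_i|\le\Lambda$, because $D_{i+e}\ne0$ forces $D_i=0$ and hence $\chi(Y_i)=0$. By (5), the vector field in the second term and its derivatives have norm at most $C\sqrt{J+1}$. The function $\sqrt{J+1}$ is $C$-Lipschitz in $z$, so $\|\sqrt{J+1}\|_{L^p}\lesssim\sqrt{J+1}$ with high probability. Lemma 1 gives (F2).

The rest of the proof is deterministic. Assume that $r$ is feasible and $\max|\eta_i|\le\Lambda$, and let $r'$ be any feasible candidate. Use the notation of Lemma 2, and write $\Delta(h)=r(h)-r'(h)$. We may assume $\delta\ge\rho$. Put $\nu=\rho^2/\delta$.

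*Step 2: large jumps are rare.* Let $\mu=\max_{|h|\le2\ell}|\Delta(h)|$. We have
$$T_h(r')-T_h(r)=\Delta(h)\sum_{i,e}\chi(Y_i)\psi'(Y_{i+e+h})+\Delta(a)\sum_{i,e}\chi'(Y_i)\psi(Y_{i+e+h}).$$
One of $D_{i+h\pm a}$ is zero, so the first sum is at least $J/(2\Lambda)$. The second is at most $C(J+1)/\Lambda^2$ in absolute value. Choosing the maximizing $h$ in (F2) gives $\mu J\lesssim\sqrt{J+1}$. As $\mu\le1$, it follows that $\mu^2J\lesssim1$.

On the other hand, $\delta\le\mu\|b\|_1^2\le\mu\rho^2\sqrt N$, so $1/\mu\le\nu\sqrt N$. Put
$$q=\mathbb P\min(1,B)+n^{-9},\qquad\epsilon_1=N^{-1/2}+\mu q.$$
Since $\min(1,B)\le2\sum_j\chi(y_j)$, we have $q\le C\ell J/N+n^{-9}$. Therefore
$$q\lesssim m\nu^2,\qquad\epsilon_1\lesssim N^{-1/2}(1+m\nu). \tag{6}$$
We shall prove that
$$\delta\lesssim\rho+q+\epsilon_1\nu\sqrt N. \tag{7}$$
This is trivial if $q>1/2$, so assume $q\le1/2$.

*Step 3: a first-order equation.* Choose $t$ that satisfies Lemma 2 and the inequalities in (F1) for both $r$ and $r'$. This is possible because $c>2/\Lambda$. Let $\bar{\mathcal A}_j$ be built from $\bar R$, and let $\partial^\Delta_j=\sum_l\Delta(j-l)\partial_l$. Expanding gives
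$$\mathcal A_j'\mathcal A_k'-\mathcal A_j\mathcal A_k=\bar{\mathcal A}_j\partial_k^\Delta+\bar{\mathcal A}_k\partial_j^\Delta+\Delta(j-k).$$
Apply this to $F_{st}$ and average. By (4) and $|(\bar Rt)_j|\le C$, the terms in which $\partial^\Delta$ falls on $\Xi$ are $\lesssim\mu q$.

At $s=0$, since $\mathbb P\Xi\ge1/2$, we get $|\Delta(j-k)|\lesssim\epsilon_1$. With $Z_j(s)=\mathbb P\bar{\mathcal A}_jF_{st}$ and $e_{jk}=P_kZ_j+P_jZ_k$, it follows that
$$\int_{n^{-5}}^1|e_{jk}(s)|\,ds\lesssim\epsilon_1\qquad\text{for }|j-k|\in\{a,2a\}.$$
For $k=j+a$ and $l=j+2a$,
$$2P_kP_lZ_j=P_le_{jk}+P_ke_{jl}-P_je_{kl}.$$
Hence $\int_{n^{-5}}^1|Z_j|\,ds\lesssim\epsilon_1c_j$ for $|j|\le\ell_0$. For the remaining $j$ and $s$, use $|Z_j|\lesssim1$, which follows from (4). Lemma 2 gives
$$\int_0^1\Big|\sum_jt_jZ_j(s)\Big|\,ds\lesssim\epsilon_1\nu\sqrt N+n^{-2}. \tag{8}$$

*Step 4: integration.* Put $\Phi(s)=\mathbb PF_{st}$ and $\bar Q=t^\top\bar Rt$. By the definition of $Z_j$ and (4),
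$$\Phi'(s)+s\bar Q\Phi(s)=\mathrm i\sum_jt_jZ_j(s)+O(q).$$
Also $|\Phi(0)-1|\le q$ and $|\Phi(1)-\mathbb Pe^{\mathrm it^\top y}|\le q$. Solving the equation and using (8),
$$|\mathbb Pe^{\mathrm it^\top y}-e^{-\bar Q/2}|\lesssim q+\epsilon_1\nu\sqrt N+n^{-2}.$$
The first inequality in (F1), applied to both $r$ and $r'$, gives
$$|\mathbb Pe^{\mathrm it^\top y}|\le e^{-\bar Q/2-|t^\top\Delta t|/4}+\epsilon\|t\|_1 .$$
Since $\bar Q\le C$, $|t^\top\Delta t|\ge\delta/4$ and $\epsilon\|t\|_1\lesssim\rho$, the last two displays prove (7).

By (6) and (7), $\delta\lesssim\rho+\rho^2/\delta+m\rho^4/\delta^2$, which is the first assertion. If $\max|D_i|\le\Lambda^2/2$, then $B=0$ on every window and $q=n^{-9}$. In that case (7) gives $\delta\lesssim\rho$. $\Box$

### Appendix B

**Proof of Proposition 3.** Put $\tilde g=g\cdot(|\lambda|/\omega)^{2K-2+2d}$ on $[-\pi,\pi]$, and $\tilde g=0$ elsewhere. The substitution $v=M\lambda$ gives
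$$\int w_M^{2K}\omega^2f=M^{2d-3}\int_{\mathbb R}|2\sin(v/2)|^{2K}|v|^{2-2d-2K}\tilde g(v/M)\,dv .$$
Under Condition 2, the last integral is bounded above and below. Under Condition 3, $\tilde g$ differs by $O(|\lambda|^\beta)$, on all of $\mathbb R$, from an even polynomial of degree less than $\beta$ with constant term $g(0)$. All the resulting integrals converge because $2K>\beta+3$. The denominator has the same expansion, with $d=1$ and $g=1$. Take the ratio. $\Box$

**Proof of Theorem 1(i).** If $L<3K$, put $k=a=1$. Otherwise put $a=K$, and let $k$ be the largest power of two with $3Kk\le L$. In both cases $k\asymp L$. For a small constant $c_0$, define
$$Y_i=c_0k^{3/2-d-K}\sum_j\Pi_{k,j}\dot X_{ik+j},\qquad1\le i\le N\asymp n/k. \tag{9}$$
The variables $Y_i,Y_{i+a},Y_{i+2a}$ use disjoint parts of a stretch of at most $L$ increments. Such a stretch contains at most one shift, so (1) holds.

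By the aliasing formula, $\|R\|$ is at most the supremum over $|\lambda|\le\pi$ of
$$Cc_0^2\sum_{l\in\mathbb Z}\min(1,|\lambda+2\pi l|^{-2K})\,|\lambda+2\pi l|^{2-2d}.$$
This is at most $1$ when $c_0$ is small.

Take $b=c_0(M/k)^{3/2-d-K}\Pi_{M/k}$. The generating functions satisfy $\Pi_M(z)=\Pi_k(z)\Pi_{M/k}(z^k)$, and $\|\Pi_M\|^2\asymp M^{2K-1}$. Hence
$$b^\top Rb=c_0^4M^{3-2d-2K}\|\Pi_M\|^2V_M\asymp c_0^4,$$
and (2) holds. Moreover, $m\asymp M/k$ and $\|b\|\asymp(M/k)^{1-d}$, so $\rho\asymp\rho_M$. Under Condition 4, $|D_i|\le Ck^{1/2-d}\max_j|\dot\theta_j|\le C\Lambda$. Proposition 2 gives both assertions. $\Box$

The same proof works with any $d'\in[d,1]$ in place of $d$ in the normalizations. The error bound is then the one for $d'$, multiplied by $M^{2(d'-d)}$.

**Lemma 3.** *Assume Conditions 1 and 2. Let $d'\in[d,1]$ be given, and let $M\le L/C$ be a power of two, with $C$ large. Then $V_M-V_{2M}$ can be estimated with error $\lesssim M^{2d'-2}\sqrt{M/n}$, with high probability.*

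**Proof of Lemma 3.** For a power of two $k\le M$, form (9) with $d'$ in place of $d$. Let $K\le j\le3K$, or $1\le j\le3K$ when $k=1$. Then $D_iD_{i+j}=0$, and both factors vanish for at least three quarters of the indices $i$. Therefore
$$\mathrm E\sin Y_i\sin Y_{i+j}=e^{-r(0)}\sinh r(j)\,\cos(D_i+D_{i+j}),$$
$$\mathrm E\cos Y_i\cos Y_{i+j}=e^{-r(0)}\cosh r(j)\,\cos(D_i+D_{i+j}).$$
The average of the second expression is at least $1/(2e)$. Both sample averages are $CN^{-1/2}$-Lipschitz in $z$. Their ratio estimates $\tanh r(j)$, and so gives $r(j)\in[-1,1]$ with error $\lesssim\sqrt{k/n}$.

Put $\Gamma_k(h)=k^{1-2K}\sum_i\Pi_{k,i}\Pi_{k,i+h}$. For the indices $j$ above, we have thus estimated
$$C_{k,j}=\sum_h\Gamma_k(h-jk)\operatorname{Cov}(\dot\varepsilon_0,\dot\varepsilon_h)$$
with error $\lesssim k^{2d'-2}\sqrt{k/n}$. It suffices to write $V_M-V_{2M}$ as a known combination of these quantities with coefficients $O(k^2/M^2)$.

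The lag kernel of $V_M-V_{2M}$ is $\kappa=\Gamma_M/\Gamma_M(0)-\Gamma_{2M}/\Gamma_{2M}(0)$. It is even, and $\kappa(0)=0$. We have $\Gamma_k(0)\asymp1$, $\sum_j\Gamma_k(\cdot-jk)=1$, and
$$\Gamma_{2k}=2^{1-2K}\sum_{|l|\le K}\binom{2K}{K+l}\Gamma_k(\cdot-lk).$$
Repeated refinement gives $\kappa=\sum_jc_{k,j}\Gamma_k(\cdot-jk)$, with generating functions
$$c_k(z)=2^{1-2K}z^{-K}(1+z)^{2K}c_{2k}(z^2).$$
Multiplying by $(1-z)^2$ shows that each refinement divides the largest second difference of the coefficients by at least four. These differences are therefore $O(k^2/M^2)$. The coefficients are even in $j$, and $\kappa(0)=0$ is a convex combination of those with $|j|<K$. Hence $c_{k,j}=O(k^2/M^2)$ for $|j|\le3K$.

Let $\kappa_k$ be the part of the expansion with $|j|<K$. After one refinement, $\kappa_{2k}-\kappa_k$ involves only $K\le|j|\le3K$ at scale $k$. The same is true of $\kappa-\kappa_M$ at scale $M$. Finally, $\kappa_1$ involves only $0<|j|<K$, since $c_{1,0}=\kappa(0)=0$. Telescoping gives the required combination. $\Box$

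**Proof of Theorem 2.** By Proposition 3, for bounded $j$,
$$\log V_{2^jM}=\log\{A(d)g(0)M^{2d-2}\}+j(2d-2)\log2+\sum_{0<2i<\beta}c_i'M^{-2i}4^{-ij}+O(M^{-\beta}).$$
The functions $1$, $j$ and $4^{-ij}$ give an invertible matrix on a suitable fixed number of consecutive integers $j\ge0$. Thus estimates of these $V_{2^jM}$ with relative error $\alpha=o(1)$ give $d$ and $g(0)$ with error $\lesssim\alpha+M^{-\beta}$. For $d\le1/2$, the same applies to $V_M-V_{2M}$, with $A(d)(1-4^{d-1})$ in place of $A(d)$.

First apply Theorem 1(i) with $L=3$, $d'=1$ and $M\asymp n^{1/20}$. The relative error is $\lesssim n^{-1/8}$, so we obtain a pilot estimate with $|\tilde d-d|\le n^{-c}$. Round $\tilde d+1/\Lambda$ up to a multiple of $1/\Lambda$, cap it at $1$, and call the result $d'$. With high probability, $0\le d'-d\le3/\Lambda$. Then $n^{d'-d}\le C$ and $M_*(d')\asymp M_*(d)$. A union bound over the possible values of $d'$ lets us reuse the data.

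If $L\le n^{1/(4\beta+1)}$, apply Theorem 1(i) with $M\asymp M_*(d')$ and $M\ge L$. Then $\rho_M\asymp M^{-\beta}$. For $\beta\ge1$ we have $\rho_MM/L\le C$, so the second error term is $O(\rho_M)$. Under Condition 4 that term is absent.

If $L>n^{1/(4\beta+1)}$, apply Lemma 3 with $M$ a sufficiently small multiple of $L$. The relative error is $\lesssim\sqrt{L/n}\le L^{-\beta}$. $\Box$

**Proof of Corollary 1, upper bound.** Apply Proposition 2 to $Y=c_0\dot X$ with $a=1$. The quantity $\gamma_0-\gamma_h=\frac12\operatorname{Var}(\dot\varepsilon_1+\dots+\dot\varepsilon_h)$ is estimated with error $\lesssim n^{-1/4}$. It remains to estimate $\gamma_0$.

Put $W_k=(2\pi)^{-1}\int w_k^{2K}f$, so that $W_1=\gamma_0$. Since $w_{2k}=w_k\cos(k\lambda/2)$,
$$W_k-W_{2k}=\sum_{j=0}^{K-1}\frac1{2\pi}\int\frac{k^2}4\,w_k^{2K+2}\cos^{2j}(k\lambda/2)\,\omega^2f .$$
Each term is $O(1/k)$. It is the variance of a filter of $\dot\varepsilon$ with length $O(k)$ and norm $\asymp\sqrt k$. After multiplying the filter by $c\sqrt k$, we have $\rho\asymp k^{3/2}n^{-1/4}$. For $k\le CM_*$, Proposition 2 estimates the term with error $\lesssim k^{1/2}n^{-1/4}$.

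Let $M\asymp M_*$ be a power of two. Summing over dyadic $k$ estimates $\gamma_0-W_{2^jM}$, for bounded $j$, with error $\lesssim M_*^{-1-\beta}$. As in Proposition 3,
$$W_M=\sum_{0\le2i<\beta}c_iM^{-1-2i}+O(M^{-1-\beta}).$$
Choose fixed weights $a_j$ that sum to one and satisfy $\sum_ja_j2^{-j(1+2i)}=0$ for these $i$. Then $\sum_ja_j(\gamma_0-W_{2^jM})=\gamma_0+O(M^{-1-\beta})$. $\Box$

### Appendix C

**Proof of Proposition 4.**

*Step 1: a sampled and held Gaussian process.* Let $S$ be a stationary renewal process on $\mathbb Z$ with gaps uniform on $\{L,\dots,4L\}$. Let $\mathcal F_x$ be its history up to time $xL$.

Two copies with arbitrary histories up to $xL$ can be coupled to agree after $(x+k)L$, except with probability $Ce^{-ck}$. To see this, advance the lagging copy until its current point is within $2L$ of the other's. Their next points can then be made equal with probability at least $1/3$, and the attempt can be repeated. Put $\pi_{xj}=Ce^{-c|j/L-x|}$. Schur's test gives
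$$\sum_x\Big(\sum_j\pi_{xj}a_j\Big)^2\le CL\sum_ja_j^2. \tag{10}$$

Independently of $S$, let $\mathcal G$ have centered stationary Gaussian increments $G=\dot{\mathcal G}$ with spectrum $\omega^2f_G$. The function $f_G$, chosen in Step 2, is supported on the band and satisfies $0\le f_G\le2\varsigma f_0$. With $\tau=\delta M^{2d-3}$,
$$\omega^2f_G\le CM\tau,\qquad\omega^2f_G^2/f_0\le CM\delta\tau,\qquad\operatorname{Var}G_0\le C\tau. \tag{11}$$

Let $\theta_i$ be the value of $\mathcal G$ at the last point of $S$ not exceeding $i$. Let $I_j^S$ be the indicator of the integers strictly between $j$ and the first point of $S$ after $j$. Then $\theta=\mathcal G-\sum_jG_jI_j^S$. Write
$$\theta=\bar\theta+e,\qquad\bar\theta=\mathrm E(\theta\mid\mathcal G),\qquad e=\sum_jG_j\varphi_j^S,\qquad\varphi_j^S=\mathrm EI_j^S-I_j^S .$$
The process $\bar\theta$ is a moving average of $\mathcal G$ over at most $4L$ lags. Its transfer function $p$ satisfies $1/2\le|p|^2\le1$ on the band. The process $e$ is stationary and uncorrelated with $G$, and it has summable covariances. Let $f_e$ be its spectrum.

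Define $\|\varphi\|_*^2=(2\pi)^{-1}\int|\hat\varphi|^2/f_0$. In the range (R), the indicator of an interval of length at most $4L$ has squared norm $O(L^{1-2d})$. Let $\mathcal D_j$ be the set of sequences supported on $(j,j+4L)$ with squared norm at most $CL^{1-2d}$. For large $C$, it contains every $\varphi_j^S$ and every difference $\varphi_j^S-\varphi_j^{\tilde S}$.

Sequences with disjoint supports satisfy $\|\sum\varphi\|_*^2\le2\sum\|\varphi\|_*^2$. This is clear for $d=0$. For $0<d<1$, $\omega^{2d}$ is a nonnegative combination of the functions $|1-e^{\mathrm ih\lambda}|^2$, and each lag-$h$ difference involves at most two of the sequences. Splitting $j$ into residue classes modulo $4L$ now gives
$$\Big\|\sum_ja_j\varphi_j\Big\|_*^2\le C\Omega\sum_ja_j^2\qquad\text{for }\varphi_j\in\mathcal D_j,\quad\Omega:=L^{2-2d}. \tag{12}$$
Note that $\Omega M\tau\le\delta$.

*Step 2: matching the spectrum.* Let $y$ be finitely supported with zero sum, and put $a_j=\sup_{\varphi\in\mathcal D_j}|\langle y,\varphi\rangle|$. The dual form of (12) is $\sum_ja_j^2\le C\Omega\int|\hat y|^2f_0$.

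Given $G$, the coupling bounds the $x$th martingale difference of $\langle y,e\rangle$ by $\sum_j\pi_{xj}|G_j|a_j$. By (10),
$$\operatorname{Var}\langle y,e\rangle\le CL\Omega\operatorname{Var}(G_0)\int|\hat y|^2f_0.$$
Since $y$ is arbitrary,
$$f_e\le CL\Omega\operatorname{Var}(G_0)f_0\le C\delta(L/M)^{3-2d}f_0. \tag{13}$$

For an even function $\zeta$ from the band to $[0,\delta]$, take $f_G=(\varsigma-\zeta)f_0/|p|^2$. The map $f_G\mapsto f_e$ is linear and positive. By (13), for large $C_2$, the map $\zeta\mapsto f_e/f_0$ preserves this set of functions. It is a contraction in the supremum norm, with constant $C(L/M)^{3-2d}$.

Take its fixed point, and put $f_1=f_0+|p|^2f_G+f_e$. This spectrum has the stated properties. If $\varepsilon$ has spectrum $f_0$, the increments of $\theta+\varepsilon$ have spectrum exactly $\omega^2f_1$.

*Step 3: a mixture of Gaussian laws.* Split $\varepsilon=\varepsilon^{(1)}+\varepsilon^{(2)}$ into independent parts with spectra $f_0/2$. Let $Z_1$ and $Z_2$ be the vectors of the $n-1$ increments of $\bar\theta+\varepsilon^{(1)}$ and $e+\varepsilon^{(2)}$. They are uncorrelated, with covariances $\Sigma_1$ and $\Sigma_2$. We compare the law of $(\Sigma_1^{-1/2}Z_1,\Sigma_2^{-1/2}Z_2)$ with $N(0,I)$.

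Given $S$, this law is $N(0,I+E_S)$, where
$$E_S=\begin{pmatrix}0&B_S^\top\\B_S&A_S-\mathrm EA_S\end{pmatrix},\qquad B_S=\sum_ju_j^Sv_j^\top,\qquad A_S=\sum_{j,k}\operatorname{Cov}(G_j,G_k)u_j^Su_k^{S\top}.$$
Here $u_j^S=\Sigma_2^{-1/2}\dot\varphi_j^S$, with increments restricted to the sample, and $v_j=\operatorname{Cov}(\Sigma_1^{-1/2}Z_1,G_j)$. Only $O(n)$ indices $j$ contribute.

Cauchy–Schwarz in the frequency domain gives
$$\|\Sigma_2^{-1/2}\dot\varphi\|^2\le2\|\varphi\|_*^2,\qquad\Big\|\sum_ja_jv_j\Big\|^2\le C\int|\hat a|^2\omega^2f_G^2/f_0 .$$
Let $\mathcal U_j=\{\Sigma_2^{-1/2}\dot\varphi:\varphi\in\mathcal D_j\}$, regarded as a subset of the second block. By (12),
$$\sum_ju_ju_j^\top\preceq C\Omega I\qquad\text{for every choice of }u_j\in\mathcal U_j. \tag{14}$$
By (11), $\|v_j\|^2\le C\delta\tau$, and the Gram matrix of the $v_j$ has norm at most $CM\delta\tau$. It follows that $\|A_S\|+\|B_S\|\le C\delta$, $\operatorname{tr}A_S\le C\Omega n\tau$ and $\|B_S\|_F^2\le C\Omega n\delta\tau$. Hence, for every $S$,
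$$\|E_S\|\le C\delta,\qquad\|E_S\|_F^2+\delta\operatorname{tr}(A_S+\mathrm EA_S)\le C\Omega n\delta\tau. \tag{15}$$

For two configurations,
$$E_S-E_{\tilde S}=\sum_j(u_jy_j^\top+y_ju_j^\top), \tag{16}$$
where $u_j=u_j^S-u_j^{\tilde S}\in\mathcal U_j$ and
$$y_j=\Big(v_j,\ \tfrac12\sum_k\operatorname{Cov}(G_j,G_k)(u_k^S+u_k^{\tilde S})\Big).$$
By (11) and (14), $\|y_j\|^2\le C\delta\tau+C\Omega M\tau^2\le C\delta\tau$.

*Step 4: the chi-square distance.* With $S'$ an independent copy of $S$, Gaussian integration gives
$$1+\chi^2=\mathrm E\det(I-E_SE_{S'})^{-1/2}.$$
Fix $S'$, write $E'=E_{S'}$, and put $\Psi(W)=-\frac12\log\det(I-WE')$ for symmetric $W$ with $\|W\|\le C\delta$. Its first two derivatives in a direction $U$ are $\frac12\operatorname{tr}(TU)$ and $\frac12\operatorname{tr}(TUTU)$, where
$$T=(I-E'W)^{-1}E'=E'+E'W(I-E'W)^{-1}E'$$
is symmetric. Define
$$a_j^2=\sup_{u\in\mathcal U_j}\big\{\|E'u\|^2+\delta\,u^\top(A_{S'}+\mathrm EA_S)u\big\}.$$
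By (14) and (15), $\sum_ja_j^2\le C\Omega^2n\delta\tau$. For $u\in\mathcal U_j$ and $u'\in\mathcal U_k$, the two formulas for $T$ give
$$\|T\|\le C\delta,\qquad\|Tu\|\le Ca_j,\qquad|u^\top Tu'|\le Ca_ja_k/\delta. \tag{17}$$
The last bound uses the fact that $u$ and $u'$ lie in the second block.

Let $W_x=\mathrm E(E_S\mid\mathcal F_x)$ and $U_x=W_x-W_{x-1}$. By the coupling, $W_x\to0$ as $x\to-\infty$. Also, $U_x$ is an average of differences (16) in which $u_j\ne0$ with probability at most $\pi_{xj}$. We have the identity
$$\operatorname{tr}\{T(uy^\top+yu^\top)T(u'y'^\top+y'u'^\top)\}=2(u^\top Ty')(u'^\top Ty)+2(u^\top Tu')(y^\top Ty').$$
Together with (17), it yields
$$|\operatorname{tr}(TU_x)|\le Cc_x,\qquad|\operatorname{tr}(TU_xTU_x)|\le Cc_x^2,\qquad c_x:=\sqrt{\delta\tau}\sum_j\pi_{xj}a_j .$$

Expand $\Psi(W_x)$ around $W_{x-1}$. The linear term has conditional mean zero, so Hoeffding's lemma gives
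$$\mathrm E\big(e^{\Psi(W_x)}\mid\mathcal F_{x-1}\big)\le e^{\Psi(W_{x-1})+Cc_x^2}.$$
By (10),
$$\sum_xc_x^2\le CL\Omega^2n\delta^2\tau^2=C(\delta/\rho_M)^4.$$
Since $\Psi(0)=0$, we conclude that $1+\chi^2\le e^{Cc_1^4}$. Passing to $Z_1+Z_2$, the increments of $\theta+\varepsilon$ are within total variation distance $Cc_1^2$ of those of Gaussian noise with spectrum $f_1$.

*Step 5: enforcing the conditions.* Each jump of $\theta$ has conditional standard deviation at most $CL\sqrt\tau\le CL^{d-1/2}$ given $S$. If the first or last segment is shorter than $L$, give it the level of its neighbor. This changes $\theta$ by a sequence with $\mathrm E\|\cdot\|_*^2\le CL^{3-2d}\tau\le C\delta$, and so changes the law of the increments by $O(\sqrt\delta)$.

Condition 4 holds with probability $1-o(1)$, and we condition on it. Finally, add an independent $N(0,\sigma^2)$ constant to both means. As $\sigma\to\infty$, the distance between the laws of $X$ tends to the distance between the laws of their increments. Taking $c_1$ small and $\sigma$ large completes the proof. $\Box$

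In each of the remaining proofs, Proposition 4 gives two laws within distance $1/4$. Any estimator then errs by at least half the difference between the two parameter values, with probability at least $3/8$, under one of them.

**Proof of Theorem 1(ii).** Take $\varsigma=\delta=c_1\min(1,\rho_M)$. We have $f_0\le f_1\le(1+\delta)f_0$, with equality on the right throughout the band. The band contributes a fixed fraction of $V_M$. The two values of $V_M$ therefore differ by a factor of at least $1+c\delta$. $\Box$

**Proof of Theorem 3.** Apply Proposition 4 with $d=d_0$, $M=C_2M_*(d_0)$ and $\delta=cM^{-\beta}$. This is allowed for small $c$, because $M_*^{-\beta}\le\rho_{M_*}\le\rho_M$.

For $g(0)$, take $\varsigma=\delta$. Then $g_1=f_1/f_0$ equals $1+\delta$ on the band and lies in $[1,1+\delta]$ elsewhere. So $|g_1(\lambda)-g_1(0)|\le\delta(M|\lambda|)^\beta=c|\lambda|^\beta$. Conditions 2 and 3 hold, and the values of $g(0)$ differ by $\delta$.

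For $d$, take
$$\varsigma(\lambda)=(1+\delta)\{\omega(1/M)/\omega(\lambda)\}^{2\delta}-1.$$
On the band, $1\le\omega(1/M)/\omega(\lambda)\le(M|\lambda|)^{-1}$. Also $y^{2\delta}-1\le2\delta y^{1-d_0}/(1-d_0)$ for $y\ge1$ and $2\delta\le1-d_0$. Thus $\varsigma$ is admissible.

Now $f_1=\omega^{-2(d_0+\delta)}g_1$, where $g_1$ is constant on the band. Since $\delta\log M$ is small, $1/2\le g_1\le2$. Off the band,
$$|g_1(\lambda)-g_1(0)|\le C\delta\{1+\log(M|\lambda|)\}\le Cc|\lambda|^\beta .$$
Conditions 2 and 3 hold for small $c$, and the memory parameters differ by $\delta$. $\Box$

**Proof of Corollary 1, lower bound.** Use the first pair in the preceding proof, with $d_0=0$. The band raises $\gamma_h$ by at least $c\delta/M$. The remaining frequencies change it by at most $C\delta M^{-3}$. The difference is therefore of order $M^{-1-\beta}\asymp n^{-(\beta+1)/(4\beta+6)}$. $\Box$
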